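\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\nul}{\mathcal{N}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\real}{\mathbf{R}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Sharp bounds for NR-SSOR right preconditioned RRGMRES on singular systems and rank-deficient least squares problems}
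\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sugihara and Hayami proved that the matrix $C$ given by $\ell$ NR-SSOR inner iterations is symmetric positive definite if $A\in\real^{m\times n}$ has no zero columns and $0<\omega<2$. Hence, RRGMRES with the right preconditioner $CA^\T$ gives a least squares solution of $A\bx=\bb$ for every $\bb$. This does not tell how ill-conditioned $C$ can be, or how large the solution can be.

In this paper, we answer both questions under the same assumptions, in exact arithmetic. Let $D$ be the diagonal part of $A^\T A$. We prove that, for all $n$, $\omega$ and $\ell$, the single equation $x_1+\cdots+x_n=b$ is the worst case for both extreme eigenvalues of $DC$. We also determine the exact worst-case ratio of the $D$-norm of the solution computed from a zero initial iterate to the minimum $D$-norm of a least squares solution. If each row of $A$ has at most $p$ nonzero entries, this ratio is at most $\{1+(2p\omega/(\pi(2-\omega)))^2\}^{1/2}$, whatever the size, rank and condition number of $A$. This bound is asymptotically sharp as $p\to\infty$ for fixed $\omega$. Furthermore, for column orderings of fixed depth, we find the leading term of the worst-case number of iterations as the tolerance and the smallest nonzero singular value of $AD^{-1/2}$ tend to zero.
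\end{abstract}

{\bf Key words.} RRGMRES; Right preconditioning; NR-SSOR; Singular systems; Least squares problems; Minimum-norm solution; Dilation

\section{Introduction}\label{intro}

Consider the least squares problem
\begin{equation}\label{ls}
\min_{\bx\in\real^n}\|\bb-A\bx\|_2,
\end{equation}
where $A\in\real^{m\times n}$ may be rank-deficient and $\bb$ need not belong to the range $\ran(A)$. For square $A$, Brown and Walker \cite{BW} proved that GMRES solves (\ref{ls}) for all right-hand sides and initial iterates exactly when $\ran(A)=\ran(A^\T)$. A right preconditioner $CA^\T$ with $C$ symmetric positive definite (SPD) removes this restriction and also allows $m\ne n$ \cite{HYI,SH1}. Sugihara and Hayami \cite{SH} combined it with the range restricted GMRES (RRGMRES) of Calvetti, Lewis and Reichel \cite{CLR}. In exact arithmetic, which we assume throughout, their method has the following form.

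\medskip\noindent
{\bf Algorithm 1: Right preconditioned RRGMRES}\\[1mm]
Given $\bx_0$, set $\br_0=\bb-A\bx_0$ and $K=ACA^\T$.\\
For $k=1,2,\ldots$ do\\
\hspace*{5mm}Find $\bz_k\in\mathcal{K}_k={\rm span}\{K\br_0,\ldots,K^k\br_0\}$ minimizing $\|\br_0-K\bz_k\|_2$.\\
\hspace*{5mm}Set $\bx_k=\bx_0+CA^\T\bz_k$. If $K\mathcal{K}_k\subset\mathcal{K}_k$, return $\bx_*=\bx_k$.\\
End do
\medskip

Write $G=A^\T A=L+D+L^\T$ with $D$ diagonal and $L$ strictly lower triangular. NR-SSOR is SSOR for the normal equations. With $\ell\ge1$ inner iterations and relaxation parameter $\omega$, it gives
\begin{equation}\label{Cdef}
C=\sum_{i=0}^{\ell-1}H^iM^{-1},\quad H=I-M^{-1}G,\quad
M=\frac{(D+\omega L)D^{-1}(D+\omega L^\T)}{\omega(2-\omega)}.
\end{equation}
The main theorem of \cite{SH} (Theorem 2 there) says that $C$ is SPD provided that
\begin{equation}\label{ass}
A\ \mbox{has no zero columns and}\ 0<\omega<2.
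\end{equation}
It follows that $\bx_*$ solves (\ref{ls}) for all $\bb$ and $\bx_0$. Definiteness criteria for general symmetric splittings had been given by Adams \cite{AD} and, including the singular case, by Morikuni \cite[Theorem 2.6]{MO}.

However, definiteness alone gives no control of the size of $\bx_*$. For $A=[1,1]$, every solution of $A\bx=1$, however large, equals $CA^\T$ for some SPD matrix $C$. The loss of the minimum-norm property under preconditioning is pointed out in \cite[section 5.3]{SH} and in \cite{LMR,MO}. The solution is known to minimize a norm that depends on the preconditioner \cite{MO}, and the pseudoinverse solution can be recovered by a second solve with row sweeps \cite{BE}. We know of no earlier bound, uniform in $A$, on the distance between the NR-SSOR solution and the minimum-norm one.

In this paper, we strengthen the theorem of \cite{SH} assuming only (\ref{ass}). For an SPD matrix $X$, let $\|\bx\|_X=(\bx^\T X\bx)^{1/2}$. Let $\bx^\dagger$ be the solution of (\ref{ls}) nearest to $\bx_0$ in the $D$-norm. Thus, $\bx^\dagger=A^\dagger\bb$ if $\bx_0=\zero$ and the columns of $A$ have equal norms. Let $(D^{-1}L)^d=0$, which always holds for $d=n$. Let $M_d$ and $C_d$ be the matrices in (\ref{Cdef}) for the $1\times d$ matrix $[1,\ldots,1]$. We prove the following.

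\begin{itemize}
\item In the ordering of symmetric matrices,
\[
\lambda_{\min}(C_d)D^{-1}\preceq C\preceq\lambda_{\max}(C_d)D^{-1}.
\]
Both constants are positive, and they are optimal for each $d$, $\omega$ and $\ell$ (Theorem \ref{def}).

\item For $d\ge2$ and all $\bb$, $\bx_0$ and $\ell$,
\begin{equation}\label{Gam}
\|\bx_*-\bx_0\|_D\le\Gamma_d\|\bx^\dagger-\bx_0\|_D,\qquad
\Gamma_d=\max_{\substack{\bv\ne\zero\\ v_1+\cdots+v_d=0}}\frac{\|\bv\|_2\|M_d\bv\|_2}{\bv^\T M_d\bv},
\end{equation}
and $\Gamma_d$ cannot be decreased (Theorem \ref{exact}). If each row of $A$ has at most $p$ nonzero entries, then, however large $d$ is,
\[
\|\bx_*-\bx^\dagger\|_D\le\frac{2p}{\pi}\,\frac{\omega}{2-\omega}\,\|\bx^\dagger-\bx_0\|_D
\]
(Theorem \ref{near}). The constant $2/\pi$ is optimal.

\item The residual obeys explicit bounds, one of which involves no singular value of $A$ (Theorem \ref{rate}). For fixed $d\ge2$, $\omega$ and $\ell$, they give the exact leading term of the worst-case number of iterations, as the tolerance and the smallest nonzero singular value of $AD^{-1/2}$ tend to zero (Theorem \ref{count}).
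\end{itemize}

The last item is closest to earlier work. The eigenvalue bounds in \cite{MH} and \cite[Theorem 4]{SH} are expressed by the spectrum of $H$, which is not estimated there. For the stationary sweeps, estimates were given by Oswald and Zhou \cite{OZ}, Sun and Ye \cite{SY}, Xiao, Xiao and Sun \cite{XXS}, and recently Yu and Diakonikolas \cite{YD}. The explicit estimates in the last three papers are tight up to constant factors in the worst case. We determine the constant for each depth and each $\omega$, and treat the outer Krylov iteration.

Section \ref{model} relates a general matrix to $[1,\ldots,1]$. Section \ref{theory} states the properties of RRGMRES that we need. Section \ref{main} contains the main theorems, section \ref{ex} gives examples, and section \ref{conc} concludes. The estimates for RRGMRES are proved in Appendix \ref{app}.

\section{Depth, row sparsity and the model matrix}\label{model}

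\begin{definition}
Let $A$ have no zero columns. The depth of $A$ is the smallest positive integer $i$ such that $(D^{-1}L)^i=0$.
\end{definition}

The depth is at most $n$. If the columns form $d$ consecutive groups and are mutually orthogonal within each group, as in an ordering with $d$ colors, then the depth is at most $d$.

From now on, $d$ is any integer not smaller than the depth of $A$. Also, $p$ is any integer such that either the depth of $A$ is at most $p$, or each row of $A$ has at most $p$ nonzero entries. We put
\[
c=\frac{2-\omega}{\omega},\qquad
\chi=\cot\frac{\pi}{2p}\le\frac{2p}{\pi},\qquad
\tau=\cot\frac{\pi}{4p}\le\frac{4p}{\pi}.
\]

Replacing $A$ by $AD^{-1/2}$ and $\bx$ by $D^{1/2}\bx$ changes $M$ into $D^{-1/2}MD^{-1/2}$ and $C$ into $D^{1/2}CD^{1/2}$. It preserves $K$, the residuals, the depth and the nonzero pattern. Hence, {\em we take $D=I$ in the proofs of all upper bounds}. In this case, let
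\[
T=I+2L,\qquad S=L-L^\T,
\]
so that $G$ and $S$ are the symmetric and skew-symmetric parts of $T$.

The {\em model matrix} is $A_d=\one^\T=[1,\ldots,1]\in\real^{1\times d}$. Its depth is $d$. A subscript $d$ marks a matrix formed from $A_d$, and a hat marks the Kronecker product of that matrix with $I_m$. For instance, $G_d=\one\one^\T$ and $\hat T=T_d\otimes I_m$.

The next lemma combines two known ideas. The triangular part of a Gram matrix defines a contraction, as in Haller and Szwarc \cite{HS}, and a nilpotent contraction is a restriction of a multiple of the truncated shift, as in Haagerup and de la Harpe \cite{HH}.

\begin{lemma}\label{dil}
Let $D=I$. There are $V,W\in\real^{dm\times n}$ with $V^\T V=W^\T W=I$ such that
\[
VT^\T=\hat T^\T V,\qquad WT=\hat TW.
\]
\end{lemma}

\begin{proof}
Let $X$ be $T^\T$ or $T$, and let $Y=(X-I)(X+I)^{-1}$. Since $L^d=0$, we have $Y^d=0$. From $I-Y=2(X+I)^{-1}$ and $X+X^\T=2A^\T A$, we obtain
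\[
X=I+2(Y+\cdots+Y^{d-1}),\qquad I-Y^\T Y=(I-Y)^\T A^\T A(I-Y).
\]
Put $V_j=A(I-Y)Y^{j-1}$ for $1\le j\le d$. Then,
\[
\sum_{j=1}^dV_j^\T V_j=I-(Y^d)^\T Y^d=I,\qquad V_jX=V_j+2\sum_{i=j+1}^dV_i.
\]
For $X=T^\T$, stack $V_1,\ldots,V_d$ to form $V$. For $X=T$, stack them in reverse order to form $W$.
\end{proof}

\begin{lemma}\label{norms}
The singular values of $S_d$ are $|\cot\frac{(2j-1)\pi}{2d}|$, $1\le j\le d$, and $\|T_d\|_2=\cot\frac{\pi}{4d}$. For every $A$ with $D=I$,
\[
\|G\|_2\le p,\qquad\|S\|_2\le\chi,\qquad\|T\|_2\le\tau.
\]
\end{lemma}

\begin{proof}
If $\zeta^d=-1$, summing geometric series shows that $(\zeta,\ldots,\zeta^d)^\T$ is an eigenvector of $S_d$ with eigenvalue $(\zeta+1)/(\zeta-1)$. Since $S_d$ is normal, this gives its singular values. Let $J$ reverse the order of $d$ coordinates. Using $JS_d=-S_dJ$ and $JG_d=G_dJ=G_d$, we find
\[
S_{2d}\begin{bmatrix}J\bx\\ \bx\end{bmatrix}=\begin{bmatrix}-JT_d\bx\\ T_d\bx\end{bmatrix},\qquad
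S_{2d}\begin{bmatrix}-J\bx\\ \bx\end{bmatrix}=-\begin{bmatrix}JT_d^\T\bx\\ T_d^\T\bx\end{bmatrix}.
\]
Vectors of these two types form orthogonal complementary subspaces. Hence, $\|T_d\|_2=\|S_{2d}\|_2=\cot\frac{\pi}{4d}$.

If the depth is at most $p$, Lemma \ref{dil} gives $T=W^\T(T_p\otimes I_m)W$. Suppose instead that each row has at most $p$ nonzero entries. Define $W_i\in\real^{p\times n}$ by letting $W_i\bx$ list the products $a_{ij}x_j$ with $a_{ij}\ne0$ in increasing order of $j$, followed by zeros. Comparing entries gives $\sum_iW_i^\T W_i=I$ and $\sum_iW_i^\T T_pW_i=T$. In both cases, $T$ is an orthogonal compression of a direct sum of copies of $T_p$. The same is then true of the symmetric and skew-symmetric parts, and the three bounds follow.
\end{proof}

\section{Convergence theory of right preconditioned RRGMRES}\label{theory}

In this section, $C$ is any SPD matrix. RRGMRES applied to a symmetric matrix $K$ terminates with a least squares solution in at most $\rank K$ steps (\cite[Theorem 3.2]{CLR}, \cite[Theorem 6]{SH}). Here, $\ran(K)=\ran(A)$, and $\ran(CA^\T)$ is the $C^{-1}$-orthogonal complement of the null space $\nul(A)$. Therefore, $\bx_*$ is the unique solution of (\ref{ls}) in $\bx_0+\ran(CA^\T)$.

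We set $\bx_k=\bx_*$ after termination and write $\bff_k=\bx_*-\bx_k$. Then, $A\bff_k$ is the $\ran(A)$ component of the residual $\bb-A\bx_k$. For $0<\lambda_-<\lambda_+$, let
\[
\eta(\lambda_-,\lambda_+)=\ln\frac{\sqrt{\lambda_+}+\sqrt{\lambda_-}}{\sqrt{\lambda_+}-\sqrt{\lambda_-}}.
\]
The proof of the following theorem is given in Appendix \ref{app}.

\begin{theorem}\label{rr}
Let $C$ be SPD, and let the nonzero eigenvalues of $K$ lie in $[\lambda_-,\lambda_+]\subset(0,1]$. Then, for $k\ge1$,
\begin{align}
\|A\bff_k\|_2&\le\frac{3}{k+1}\|\bff_0\|_{C^{-1}},\label{rr1}\\
\|\bff_k\|_{C^{-1}}^2&\le3\,\bff_0^\T(C^{-1}-G)\bff_0.\label{rr2}
\end{align}
If $\lambda_-<\lambda_+$ and $\eta=\eta(\lambda_-,\lambda_+)$, then also
\begin{equation}\label{rr3}
\|A\bff_k\|_2\le4(1+k\eta)\exp(1-k\eta)\,\|A\bff_0\|_2.
\end{equation}
\end{theorem}

\section{Bounds for NR-SSOR right preconditioned RRGMRES}\label{main}

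From here on, $C$ is given by (\ref{Cdef}) with an arbitrary $\ell\ge1$.

\subsection{NR-SSOR preconditioner}

Let $D=I$ and $0<\omega<2$, and define
\[
R=\frac{cI+T^\T}{2\sqrt c},\qquad E=(T^\T-cI)(T^\T+cI)^{-1},\qquad\phi(\xi)=\sum_{i=0}^{\ell-1}\xi^i.
\]
Since $I+\omega L=\frac{\omega}{2}(cI+T)$, we have
\begin{equation}\label{Mform}
M=R^\T R=\frac{c^2I+2cG+TT^\T}{4c},\qquad M-G=R^\T E^\T ER.
\end{equation}
Hence,
\begin{equation}\label{Cform}
H=R^{-1}E^\T ER,\qquad C=R^{-1}\phi(E^\T E)R^{-\T}.
\end{equation}
In particular, $C$ is SPD, which recovers \cite[Theorem 2]{SH}. To obtain the optimal constants, we need a scalar lemma.

\begin{lemma}\label{cvx}
Both $\phi$ and $1/\phi$ are convex on $[0,1]$.
\end{lemma}

\begin{proof}
Only $1/\phi$ requires a proof. Its second derivative is $(2\phi'^2-\phi\phi'')/\phi^3$. After symmetrizing in $i$ and $j$, the coefficient of $\xi^{k-2}$ in the numerator is
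\[
\sum_{i+j=k,\ 0\le i,j<\ell}\left(3ij-\frac{k(k-1)}{2}\right).
\]
The mean of $ij$ over all nonnegative pairs with $i+j=k$ is $k(k-1)/6$. The condition $i,j<\ell$ removes the pairs with the smallest products. Thus, every coefficient is nonnegative.
\end{proof}

\begin{theorem}\label{def}
Assume (\ref{ass}), and let the depth of $A$ be at most $d$. Then,
\begin{equation}\label{two}
\lambda_{\min}(C_d)D^{-1}\preceq C\preceq\lambda_{\max}(C_d)D^{-1},
\end{equation}
and both constants are attained by $A=A_d$. Moreover,
\begin{equation}\label{expl}
\frac1\Lambda D^{-1}\preceq C\preceq\frac{4\ell}{c}D^{-1},\qquad\mbox{where}\quad\Lambda=p+\frac{c^2+\tau^2}{4c\ell}.
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{Mform}), $I-E_d^\T E_d=R_d^{-\T}G_dR_d^{-1}$ has rank one. Also, $E_d$ is triangular with diagonal entries $(1-c)/(1+c)=\omega-1$. Hence, $E_d^\T E_d$ has the simple eigenvalue
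\[
\xi_0=(1-\omega)^{2d}<1,
\]
and its other eigenvalues equal $1$. Let $g$ and $h$ be the affine functions that agree at $\xi_0$ and $1$ with $1/\phi$ and $\phi$, respectively. Then,
\[
g(\hat E^\T\hat E)=\phi(\hat E^\T\hat E)^{-1},\qquad h(\hat E^\T\hat E)=\phi(\hat E^\T\hat E).
\]
By Lemma \ref{cvx}, $1/\phi\le g$ and $\phi\le h$ on $[\xi_0,1]$. The slope of $h$ is nonnegative.

Since $R$ and $E$ are rational functions of $T^\T$, Lemma \ref{dil} gives $VR=\hat RV$ and $VE=\hat EV$. Thus,
\begin{equation}\label{EE}
E^\T E=V^\T\hat E^\T\hat EV,\qquad\xi_0I\preceq E^\T E\preceq I.
\end{equation}
Therefore,
\[
C^{-1}\preceq R^\T g(E^\T E)R=R^\T V^\T g(\hat E^\T\hat E)VR=V^\T\hat C^{-1}V,
\]
which proves the lower bound in (\ref{two}).

For the upper bound, we use $W$. Lemma \ref{dil} gives $WR^{-\T}=\hat R^{-\T}W$ and $WE^\T=\hat E^\T W$. The latter implies $E=W^\T\hat EW$. Since $WW^\T\preceq I$, we get $E^\T E\preceq W^\T\hat E^\T\hat EW$. Hence,
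\[
C\preceq R^{-1}h(E^\T E)R^{-\T}\preceq R^{-1}W^\T h(\hat E^\T\hat E)WR^{-\T}=W^\T\hat CW.
\]

Finally, Lemma \ref{cvx} gives $1/\ell\le1/\phi(\xi)\le1-\xi+\xi/\ell$ on $[0,1]$. By (\ref{Mform}) and (\ref{Cform}),
\begin{equation}\label{sand}
\frac1\ell M\preceq C^{-1}\preceq G+\frac1\ell(M-G).
\end{equation}
By (\ref{Mform}) and Lemma \ref{norms}, we have $M\succeq\frac c4I$, $G\preceq pI$ and $M-G\preceq\frac{c^2+\tau^2}{4c}I$. This proves (\ref{expl}).
\end{proof}

\subsection{Application to least squares problems}

The next theorem replaces the eigenvalue intervals of \cite[Theorem 4]{SH} by one explicit interval, valid for both even and odd $\ell$.

\begin{theorem}\label{rate}
Assume (\ref{ass}), and let the nonzero singular values of $AD^{-1/2}$ be at least $\sigma>0$. Then, the nonzero eigenvalues of $K$ lie in $[\lambda_-,\lambda_+]$, where
\[
\lambda_-=1-\left(1-\frac{4c\sigma^2}{(\sqrt{c^2+\chi^2}+\sigma\sqrt p)^2}\right)^{\ell},\qquad
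\lambda_+=1-(1-\omega)^{2d\ell}.
\]
Hence, (\ref{rr3}) holds with these values if $\lambda_-<\lambda_+$. Independently of $\sigma$, for all $\bb$, $\bx_0$ and $k\ge1$,
\begin{equation}\label{free}
\|A\bff_k\|_2\le\frac{3\sqrt\Lambda}{k+1}\|\bx^\dagger-\bx_0\|_D.
\end{equation}
\end{theorem}

\begin{proof}
The nonzero eigenvalues of $K$ are those of $CG=I-H^\ell$. By (\ref{Cform}) and (\ref{EE}), they are the numbers $1-(1-t)^\ell$, where $t\in(0,1-\xi_0]$ is an eigenvalue of $M^{-1}G$. This gives $\lambda_+$.

Let $G\by=tM\by$ with $\by\ne\zero$, and let $\bx$ be the orthogonal projection of $\by$ onto $\ran(A^\T)$. Since $\by$ is $M$-orthogonal to $\nul(A)$, we have $\|\by\|_M\le\|\bx\|_M$. Also, $A\bx=A\by$ and $\sigma\|\bx\|_2\le\|A\bx\|_2$. As $S$ is skew-symmetric, Lemma \ref{norms} gives
\[
2\sqrt c\,\|\bx\|_M=\|(cI-S)\bx+G\bx\|_2\le\left(\frac{\sqrt{c^2+\chi^2}}{\sigma}+\sqrt p\right)\|A\by\|_2.
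\]
Since $t=\|A\by\|_2^2/\|\by\|_M^2$, this gives $\lambda_-$.

The vector $\bff_0$ is $C^{-1}$-orthogonal to $\bx^\dagger-\bx_*\in\nul(A)$. Thus, $\|\bff_0\|_{C^{-1}}\le\|\bx^\dagger-\bx_0\|_{C^{-1}}$, and (\ref{free}) follows from (\ref{rr1}) and (\ref{expl}).
\end{proof}

We now show that the resulting rate is sharp. The proof uses the test matrices of \cite{SY,XXS} and the classical construction of a worst-case residual from Chebyshev points \cite{GR}.

\begin{theorem}\label{count}
Fix $d\ge2$, $0<\omega<2$ and $\ell$. Consider all matrices $A$, of any size, without zero columns and of depth at most $d$, such that the nonzero singular values of $AD^{-1/2}$ are at least $\sigma$. Let $k(\sigma,\varepsilon)$ be the least $k$ for which $\|A\bff_k\|_2\le\varepsilon\|A\bff_0\|_2$ holds for all these $A$ and all $\bb$, $\bx_0$. Then, as $(\sigma,\varepsilon)\to(0,0)$,
\[
k(\sigma,\varepsilon)=(1+o(1))\,\frac{\gamma}{\sigma}\ln\frac1\varepsilon,\qquad
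\gamma=\frac14\sqrt{\frac{(c^2+\cot^2\frac{\pi}{2d})\{1-(1-\omega)^{2d\ell}\}}{c\ell}}.
\]
\end{theorem}

\begin{proof}
Take $p=d$ in Theorem \ref{rate}. As $\sigma\to0$,
\[
\lambda_-=(1+o(1))\frac{4c\ell\sigma^2}{c^2+\chi^2},\qquad\eta=\eta(\lambda_-,\lambda_+)=(1+o(1))\frac\sigma\gamma.
\]
The function $4(1+u)\exp(1-u)$ decreases for $u>0$ and equals $\varepsilon$ at a point $u=(1+o(1))\ln(1/\varepsilon)$. By (\ref{rr3}), $k(\sigma,\varepsilon)\le u/\eta+1$, which is the required upper bound.

For the lower bound, let $A(\rho)=(\rho I+(1-\rho)G_d)^{1/2}$ for $0\le\rho\le1$. The associated matrices $M(\rho)$ and $K(\rho)$ are continuous in $\rho$. The columns of $A(\rho)$ have unit norm, and $A(\rho)$ belongs to our class for $\rho\ge\sigma^2$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $K(\sigma^2)$. Since $K(1)$ is a multiple of $I$, continuity of the extreme eigenvalues shows that each point of $[\mu_-,\mu_+]$ is an eigenvalue of some $K(\rho)$ with $\sigma^2\le\rho\le1$.

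As $\sigma\to0$, we have $\mu_+\to\lambda_{\max}(K(0))=1-\xi_0^\ell=\lambda_+$. By Lemma \ref{norms}, $\chi$ is a double singular value of $S_d$. Hence, some unit vector $\bx\perp\one$ satisfies $\|S_d\bx\|_2=\chi$, and then $\bx^\T M_d\bx=(c^2+\chi^2)/(4c)$. The Rayleigh quotient at $\bx$ and the inequality $1-(1-t)^\ell\le\ell t$ give
\[
\mu_-\le\frac{\ell\sigma^2}{\bx^\T M(\sigma^2)\bx}=(1+o(1))\lambda_-.
\]
Thus, $\eta'=\eta(\mu_-,\mu_+)\le(1+o(1))\sigma/\gamma$.

Let $k=k(\sigma,\varepsilon)$. Let $\theta_0,\ldots,\theta_{k+1}$ be the extreme points of the Chebyshev polynomial of degree $k+1$ on $[\mu_-,\mu_+]$, and let $l_i$ be their Lagrange polynomials. The numbers $l_i(0)$ alternate in sign, so interpolating the Chebyshev polynomial gives $\sum_i|l_i(0)|=\cosh((k+1)\eta')$. Form a block diagonal matrix $A$ from $k+2$ matrices $A(\rho)$ with $\rho\ge\sigma^2$, so that $K$ has orthonormal eigenvectors $\bu_i$ with eigenvalues $\theta_i$. This $A$ is nonsingular and belongs to our class. Take
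\[
\bx_0=\zero,\qquad\bb=\sum_i\sqrt{w_i}\,\bu_i,\qquad w_i=\frac{|l_i(0)|}{\cosh((k+1)\eta')}.
\]
Then, $\|A\bff_0\|_2=1$ and $A\bff_k=P(K)\bb$ with $\deg P\le k+1$ and $P(0)=1$. By the Cauchy--Schwarz inequality,
\[
\varepsilon\ge\|A\bff_k\|_2\ge\sum_iw_i|P(\theta_i)|\ge\frac{|P(0)|}{\cosh((k+1)\eta')}\ge\exp(-(k+1)\eta').
\]
Hence, $k+1\ge\ln(1/\varepsilon)/\eta'$.
\end{proof}

For $\omega=1$ and $D=I$, the estimate of \cite[Lemma 3]{YD}, applied to the columns of $A$, bounds the nonzero eigenvalues of $M^{-1}G$ below by $\sigma^2/(\sigma^2+\|L\|_2^2)$. That bound can be better than ours for weakly correlated columns. On the extremal family $A(\sigma^2)$, ours is asymptotically exact as $\sigma\to0$, and exceeds it by a factor that tends to $4$ if we then let $d\to\infty$.

\subsection{Minimum-norm solution}

The matrix $H$ maps $\ran(M^{-1}A^\T)$ into itself. Hence, $\ran(CA^\T)\subset\ran(M^{-1}A^\T)$, and equality holds because the dimensions agree. Therefore,
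\begin{equation}\label{orth}
\bv^\T M\bff_k=0\qquad\mbox{for all }\bv\in\nul(A),\ k\ge0.
\end{equation}
In particular, $\bx_*$ is the solution of (\ref{ls}) nearest to $\bx_0$ in the $M$-norm, and it does not depend on $\ell$. By the definition of $\bx^\dagger$, we also have
\begin{equation}\label{pyth}
\|\bx_*-\bx_0\|_D^2=\|\bx^\dagger-\bx_0\|_D^2+\|\bx_*-\bx^\dagger\|_D^2.
\end{equation}

\begin{theorem}\label{near}
Assume (\ref{ass}), and let $A$ have depth at most $p$ or at most $p$ nonzero entries in each row. For all $\bb$ and $\bx_0$, the distance $\|\bx_*-\bx^\dagger\|_D$ is a nondecreasing function of $\omega$, and
\begin{equation}\label{dist}
\|\bx_*-\bx^\dagger\|_D\le\min\left\{\frac{\tau}{2c},\frac{\tau\chi}{c^2}\right\}\|\bx^\dagger-\bx_0\|_D.
\end{equation}
Furthermore, for all $k$ and $\ell$,
\begin{equation}\label{iter}
\|\bx_k-\bx^\dagger\|_D\le\sqrt3\left(1+\frac\tau c\right)\|\bx^\dagger-\bx_0\|_D.
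\end{equation}
\end{theorem}

\begin{proof}
Put $\by=\bx^\dagger-\bx_0$. If $\nul(A)=\{\zero\}$, then $\bx_*=\bx^\dagger$. Otherwise, let the columns of $U$ be an orthonormal basis of $\nul(A)$, and let $F=T^\T U=-SU$. Then, $\|F\|_2\le\chi$. Since $GU=0$ and $U^\T\by=\zero$, (\ref{Mform}) gives
\begin{equation}\label{UMU}
4c\,U^\T MU=c^2I+F^\T F,\qquad4c\,U^\T M\by=F^\T T^\T\by.
\end{equation}
By (\ref{orth}),
\[
\bx_*-\bx^\dagger=-U(U^\T MU)^{-1}U^\T M\by=-U(c^2I+F^\T F)^{-1}F^\T T^\T\by.
\]
In the last expression only $c$ depends on $\omega$. The norm is nonincreasing in $c$, and so nondecreasing in $\omega$. The singular values of $(c^2I+F^\T F)^{-1}F^\T$ have the form $s/(c^2+s^2)$ with $0\le s\le\chi$. They are at most $\min\{1/(2c),\chi/c^2\}$. Together with $\|T\|_2\le\tau$, this proves (\ref{dist}).

For $k\ge1$, (\ref{rr2}) and (\ref{sand}) give
\[
\|\bff_k\|_M^2\le\ell\|\bff_k\|_{C^{-1}}^2\le3\ell\,\bff_0^\T(C^{-1}-G)\bff_0\le3\|\bff_0\|_M^2.
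\]
Adding $\|\bx_*-\bx^\dagger\|_M^2$ and using (\ref{orth}), we get $\|\bx_k-\bx^\dagger\|_M^2\le3\|\by\|_M^2$. Since $\frac c4I\preceq M\preceq\frac{(c+\tau)^2}{4c}I$, (\ref{iter}) follows.
\end{proof}

By (\ref{dist}), $\bx_*-\bx^\dagger=O(\omega^2)$ as $\omega\to0$. This may be compared with the effect of strong underrelaxation in Kaczmarz's method \cite{CEG}. Next, we determine the exact worst case.

\begin{theorem}\label{exact}
Let $d\ge2$, $0<\omega<2$ and $\ell\ge1$, and define $\Gamma_d$ by (\ref{Gam}). Then,
\[
\sup\frac{\|\bx_*-\bx_0\|_D}{\|\bx^\dagger-\bx_0\|_D}=\Gamma_d,
\]
where the supremum is over all $A$ without zero columns and of depth at most $d$, and all $\bb$, $\bx_0$ with $\bx^\dagger\ne\bx_0$. It is approached by $d\times d$ matrices of rank $d-1$ with $\bx_0=\zero$. For fixed $\omega$ and $d\to\infty$,
\begin{equation}\label{asym}
\Gamma_d=\frac{2d}{\pi}\,\frac{\omega}{2-\omega}\,\{1+O(d^{-1/2})\}.
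\end{equation}
\end{theorem}

\begin{proof}
First, we prove the upper bound. Let $\by=\bx^\dagger-\bx_0$ and $\bv=\bx^\dagger-\bx_*\in\nul(A)$. Since $\Gamma_d\ge1$, we may assume $\bv\ne\zero$. We have $\bv^\T\by=0$, and (\ref{orth}) gives $\bv^\T M\bv=\bv^\T M\by$. By Lemma \ref{dil}, $M=V^\T\hat MV$ and $G=V^\T\hat GV$. Put $\bw=V\bv$. Since $V\by\perp\bw$, only the component of $\hat M\bw$ orthogonal to $\bw$ contributes to $(\hat M\bw)^\T V\by$. Hence,
\[
\bw^\T\hat M\bw=(\hat M\bw)^\T V\by\le\left(\|\hat M\bw\|_2^2-\frac{(\bw^\T\hat M\bw)^2}{\|\bw\|_2^2}\right)^{1/2}\|\by\|_2.
\]
Write $\bw=\sum_{i=1}^m\bw_i\otimes\be_i$, where $\bw_i\in\real^d$ and $\be_i$ is the $i$th unit vector, and let $X_0=\sum_i\bw_i\bw_i^\T$. As $\|\bw\|_2=\|\bv\|_2$, the last inequality becomes
\begin{equation}\label{trace}
1+\frac{\|\bv\|_2^2}{\|\by\|_2^2}\le\frac{\|\bw\|_2^2\|\hat M\bw\|_2^2}{(\bw^\T\hat M\bw)^2}=\frac{\tr(X_0)\tr(M_d^2X_0)}{\{\tr(M_dX_0)\}^2}.
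\end{equation}
Also, $\sum_i(\one^\T\bw_i)^2=\bv^\T G\bv=0$, so $X_0\one=\zero$.

We now use the rank reduction argument of semidefinite programming \cite{PA}. The symmetric matrices $X\succeq0$ with
\[
X\one=\zero,\qquad\tr X=\tr X_0,\qquad\tr(M_dX)=\tr(M_dX_0)
\]
form a compact convex set, so $\tr(M_d^2X)$ is maximal at an extreme point $X$. Suppose $\rank X\ge2$. Then, the symmetric matrices with range in $\ran(X)$ form a space of dimension at least $3$. One of them, $\Delta\ne0$, satisfies $\tr\Delta=\tr(M_d\Delta)=0$. Both $X\pm t\Delta$ belong to the set for small $t$, which is impossible. Thus, $X=\bu\bu^\T$ with $\bu\perp\one$, and the right-hand side of (\ref{trace}) is at most $\Gamma_d^2$. By (\ref{pyth}), this proves (\ref{Gam}).

Next, we show that $\Gamma_d$ is approached. Let the unit vector $\bv\perp\one$ attain the maximum in (\ref{Gam}), and take
\[
A=\{G_d+\rho(I-\bv\bv^\T)\}^{1/2},\qquad\rho>0.
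\]
Then, $\nul(A)={\rm span}\{\bv\}$, and $D\to I$, $M\to M_d$ as $\rho\to0$. Put $\by=M_d\bv-(\bv^\T M_d\bv)\bv$. If $\by=\zero$, then $\Gamma_d=1$ and the claim follows from (\ref{pyth}). Otherwise, let $\bx_0=\zero$ and $\bb=AD^{-1}\by$. Since $\by\perp\bv$, we have $\bx^\dagger=D^{-1}\by$. By (\ref{orth}), $\bx^\dagger-\bx_*=\bv\,(\bv^\T M\bx^\dagger)/(\bv^\T M\bv)$. As $\bv^\T M_d\by=\|\by\|_2^2$,
\[
\frac{\|\bx_*-\bx^\dagger\|_D}{\|\bx^\dagger\|_D}\longrightarrow\frac{\|\by\|_2}{\bv^\T M_d\bv}=\sqrt{\Gamma_d^2-1}.
\]
By (\ref{pyth}), the supremum equals $\Gamma_d$.

Finally, we prove (\ref{asym}). Theorem \ref{near} with $p=d$ gives $\Gamma_d^2\le1+(2d/(\pi c))^2$. For the lower bound, we mix a large and a small singular direction, as in the equality case of the Kantorovich inequality. Let $Z=cI+T_d^\T$, so that $Z^\T Z=4cM_d$. By Lemma \ref{norms}, $\beta=\|Z\|_2=4d/\pi+O(1)$. Choose unit vectors $\by,\bu$ with $Z\by=\beta\bu$. The two smallest singular values of $S_d$ are $O(1/d)$, so some unit vector $\bw\perp\one$ satisfies $\|S_d\bw\|_2=O(1/d)$. Then, both $Z\bw$ and $Z^\T\bw$ equal $c\bw+O(1/d)$, where errors are measured in the 2-norm. Hence, $\bw^\T\bu=(Z^\T\bw)^\T\by/\beta=O(1/d)$. Put
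\[
\bv=\bw+\frac c\beta\{\by-(\one^\T\by)\be_1\}.
\]
Then, $\bv\perp\one$. Since $|\one^\T\by|\le\sqrt d$ and $Z\be_1=(c+1)\be_1$,
\[
\|\bv\|_2=1+O(d^{-1/2}),\qquad Z\bv=c(\bw+\bu)+O(d^{-1/2}).
\]
It follows that $\|Z\bv\|_2^2=2c^2+O(d^{-1/2})$ and
\[
\|Z^\T Z\bv\|_2\ge\by^\T Z^\T Z\bv=\beta\,\bu^\T Z\bv=\beta\{c+O(d^{-1/2})\}.
\]
Therefore, $\Gamma_d\ge\frac{\beta}{2c}\{1+O(d^{-1/2})\}$.
\end{proof}

The extremal matrices have $d$ columns. Hence, for fixed $\omega$ and $p\to\infty$, (\ref{dist}) is also asymptotically sharp among matrices with at most $p$ nonzero entries in each row.

The remaining distance to the minimum-norm solution can be removed by restarting Algorithm 1. The restart below is the classical gradient projection step in the $M$-inner product. By (\ref{UMU}), its rate depends only on $p$ and $\omega$.

\begin{corollary}\label{restart}
Under the assumptions of Theorem \ref{near}, let $\bar\bx$ be the solution of (\ref{ls}) of minimum $D$-norm, and let $\bx^{(0)}$ be any solution. Let $\bx^{(j+1)}$ be the output of Algorithm 1, run to termination from the initial iterate
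\[
\bx^{(j)}-\alpha M^{-1}D\bx^{(j)},\qquad\alpha=\frac{c(c^2+\chi^2)}{2(2c^2+\chi^2)}.
\]
Then,
\[
\|\bx^{(j+1)}-\bar\bx\|_D\le\frac{\chi^2}{2c^2+\chi^2}\|\bx^{(j)}-\bar\bx\|_D.
\]
\end{corollary}

\begin{proof}
We may assume $\nul(A)\ne\{\zero\}$. With $U$ as above, write $\bx^{(j)}=\bar\bx+U\bu_j$. Since $U^\T\bar\bx=\zero$, (\ref{orth}) gives $\bu_{j+1}=\{I-\alpha(U^\T MU)^{-1}\}\bu_j$. By (\ref{UMU}), the eigenvalues $\lambda$ of $U^\T MU$ lie in $[c/4,(c^2+\chi^2)/(4c)]$. On this interval, $|1-\alpha/\lambda|\le\chi^2/(2c^2+\chi^2)$.
\end{proof}

\section{Examples}\label{ex}

We take $\bx_0=\zero$ in this section. The numbers below are evaluations of the bounds, not results of experiments.

\begin{itemize}
\item For $d=2$, the only direction in (\ref{Gam}) is $(1,-1)^\T$, and $\Gamma_2^2=1+4/(1+c^2)^2$. Thus, for a two-color ordering with $\omega=1$, we have $\|\bx_*\|_D\le\sqrt2\,\|\bx^\dagger\|_D$. Equality holds for $A=[1,1]$.

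\item The GP and index 2 test matrices of \cite[sections 7.1, 7.2]{SH} have condition numbers above $10^{12}$, but at most four nonzero entries in each row. For the parameters $\omega=\ell=1$ used there, the eigenvalues of $DC$ lie in $[0.094,4]$ by (\ref{expl}). By (\ref{pyth}) and (\ref{dist}), $\|\bx_*\|_D\le2.71\|\bx^\dagger\|_D$ for every $\bb$.

\item For $p\ge2$, choose $\omega=2/(1+\chi)$, so that $c=\chi\ge1$. Since $\tau=\chi+\sqrt{1+\chi^2}$, we have $\tau/(2c)\le(1+\sqrt2)/2$. Hence, $\|\bx_*\|_D\le1.57\|\bx^\dagger\|_D$, and the factor in Corollary \ref{restart} is $1/3$. For $p=d$, the constant in Theorem \ref{count} then satisfies $\gamma\le\frac12\sqrt{d/(\pi\ell)}$, whereas $\omega=1$ gives $\gamma\ge d/(2\pi\sqrt\ell)$. This compares worst cases only, and a larger $\omega$ may be faster for a given matrix.

\item The weight $D$ cannot be omitted. For $A=[\rho,1]$ with $\rho>0$, $b=1$ and $\omega=1$, the method returns $(1/\rho,0)^\T$, although $\|A^\dagger b\|_2<1$. In general, (\ref{Gam}) gives $\|\bx_*\|_2\le\Gamma_d\,\kappa(D)^{1/2}\|A^\dagger\bb\|_2$, where $\kappa(D)$ is the condition number of $D$.
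\end{itemize}

\section{Concluding remarks}\label{conc}

Under the assumptions of \cite[Theorem 2]{SH}, we replaced the positive definiteness of the NR-SSOR preconditioner by a two-sided bound that is optimal for each depth. We also found, for each depth $d\ge2$, the exact worst-case loss of minimality of the solution in the $D$-norm, and the leading term of the worst-case number of iterations.

For a fixed number of nonzero entries per row, our bounds are independent of the dimensions, but we have not determined their best constants. We do not claim that (\ref{free}) and (\ref{iter}) are optimal, and rounding errors are not covered.

\begin{appendices}
\section{Estimates for RRGMRES on positive semidefinite systems}\label{app}

In this appendix, we prove Theorem \ref{rr}. The tools are the residual polynomial techniques used for conjugate gradient type methods. See Hanke \cite{HA}, where symmetric RRGMRES appears under the name MR-II.

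\begin{proof}[Proof of Theorem \ref{rr}]
The matrix $CG$ is self-adjoint in the $C^{-1}$-inner product. Its range is $\ran(CA^\T)$, which contains $\bff_0$, and its nonzero eigenvalues are those of $K$. For a polynomial $g(\lambda)$, put
\[
\langle g\rangle=\bff_0^\T C^{-1}g(CG)\bff_0.
\]
This is a nonnegative combination of values of $g$ at points of $[\lambda_-,\lambda_+]$. Since $A^\T\br_0=G\bff_0$, we have $CA^\T K^j\br_0=(CG)^{j+1}\bff_0$. Therefore,
\[
\bff_k=P(CG)\bff_0,\qquad\|\bff_k\|_{C^{-1}}^2=\langle P^2\rangle,\qquad\|A\bff_k\|_2^2=\langle\lambda P^2\rangle,
\]
where $P$ minimizes $\langle\lambda P^2\rangle$ over
\[
\mathcal{P}_k=\{P:\ \deg P\le k+1,\ P(0)=1,\ P'(0)=0\}.
\]

First, we prove (\ref{rr1}). Let $j=\lfloor(k+1)/2\rfloor$, and define the polynomial $q$ of degree $j$ by
\[
q(\sin^2\vartheta)=\frac{\sin((2j+1)\vartheta)}{(2j+1)\sin\vartheta}.
\]
Then, $q(0)=1$, and $|q|\le1$, $\sqrt\lambda\,|q|\le1/(k+1)$ on $[0,1]$. The polynomial $q(2-q)$ belongs to $\mathcal{P}_k$ and satisfies $\sqrt\lambda\,|q(2-q)|\le3/(k+1)$ there. This gives (\ref{rr1}).

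Next, we prove (\ref{rr2}). Its right-hand side is $3\langle1-\lambda\rangle\ge0$, so we may assume $\bff_k\ne\zero$. By minimality,
\begin{equation}\label{op}
\langle\lambda^3Pg\rangle=0\qquad\mbox{if }\deg g\le k-1.
\end{equation}
Suppose that $P$ changes sign at fewer than $k$ points of $(0,\infty)$. Let $g$ be the monic polynomial whose zeros are these points, each taken once. Then, $Pg$ has constant sign on $(0,\infty)$, and (\ref{op}) forces $\langle P^2\rangle=0$, contrary to $\bff_k\ne\zero$. Hence, $P$ has $k$ distinct positive zeros $\theta_1,\ldots,\theta_k$. Since $P\in\mathcal{P}_k$,
\[
P=(1+\beta\lambda)Q,\qquad Q=\prod_{i=1}^k\left(1-\frac{\lambda}{\theta_i}\right),\qquad\beta=\sum_{i=1}^k\frac1{\theta_i}.
\]
The coefficient of $\lambda^2$ in $P$ is $a=\sum_{i<j}(\theta_i\theta_j)^{-1}-\beta^2<0$. Applying (\ref{op}) twice, we obtain
\[
\langle P(P-1)\rangle=a\langle\lambda^2P\rangle=a\langle\lambda^2PQ\rangle=a\langle\lambda^2(1+\beta\lambda)Q^2\rangle\le0.
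\]
Thus, $\langle P^2\rangle\le\langle1\rangle-\langle(1-P)^2\rangle$. Moreover, (\ref{op}) gives $\langle\lambda P(1-P)\rangle=0$. Comparing $P$ with $1-\lambda^2\in\mathcal{P}_k$, we get
\[
\langle(1-P)^2\rangle\ge\langle\lambda(1-P)^2\rangle=\langle\lambda\rangle-\langle\lambda P^2\rangle\ge\langle\lambda-\lambda(1-\lambda^2)^2\rangle\ge\langle\lambda^3\rangle.
\]
Hence, $\langle P^2\rangle\le\langle1-\lambda^3\rangle\le3\langle1-\lambda\rangle$, which is (\ref{rr2}).

Finally, we prove (\ref{rr3}). Let $q_i$ be the Chebyshev polynomial of degree $i$ on $[\lambda_-,\lambda_+]$, scaled so that $q_i(0)=1$. Then, $|q_i|\le1/\cosh(i\eta)\le2\exp(-i\eta)$ on this interval, and
\[
q_i'(0)=-\frac{i\tanh(i\eta)}{\sqrt{\lambda_-\lambda_+}}.
\]
Let $j=\min\{k+1,\lceil1/\eta\rceil\}$ and $\nu=q_{k+1-j}'(0)/q_{k+1}'(0)$. Since $\tanh$ is increasing, $0\le\nu\le1-j/(k+1)$. The polynomial $(q_{k+1-j}-\nu q_{k+1})/(1-\nu)$ belongs to $\mathcal{P}_k$, and its modulus on $[\lambda_-,\lambda_+]$ is at most
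\[
\frac{4(k+1)}{j}\exp\{(j-1)\eta-k\eta\}.
\]
Since $(j-1)\eta\le1$ and $(k+1)/j\le1+k\eta$, (\ref{rr3}) follows.
\end{proof}
\end{appendices}

\end{document}
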